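\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\xs}{x_{\star}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Consensus-based optimization with variable samples\\ is minimax optimal up to logarithms}
\author{Claude}
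\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study consensus-based optimization for a non-convex, possibly non-smooth expected cost that is estimated from new samples at every iteration. We treat the original scheme, with finitely many agents and a fixed time step. Under the usual growth conditions, it locates the global minimizer to accuracy $\eps$ with a number of evaluations that matches the minimax lower bound up to logarithms. If the cost is smooth at a non-degenerate minimizer and the diffusion has a critical strength, the consensus point attains the optimal order $\eps^{-3}$, even though no two agents share a sample. Averaging is essential for this: following the best agent for as many iterations costs $\eps^{-4}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a decision $x$ must be taken before a random scenario $\bY$ is revealed, one is led to the problem
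\begin{equation}
\label{eq:problem}
\min_{x\in\Rd}\{f(x):=\EE[F(x,\bY)]\}.
\end{equation}
We assume that $F$ is measurable and that $f$ has a unique global minimizer $\xs$. The function $f$ may be non-smooth and have many local minima, and only values of $F$ are available. We measure the \emph{cost} of a method by the number of evaluations of $F$ that it needs to find $\xs$ up to an error $\eps$.

Consensus-Based Optimization (CBO) \cite{pinnau,carrillo} is a derivative-free method in which $N$ agents drift towards a weighted mean of their positions, the consensus point, and diffuse in proportion to their distance from it. The weights are Gibbs weights with inverse temperature $\alpha$. For exactly known objectives, global convergence has been proved at the mean-field level and then transferred to the particle system \cite{fkr,ghv,brv}. The constants of this transfer depend on $\alpha$, exponentially so in \cite{fkr}, and $\alpha$ must grow as $\eps\to0$. Variants with additive diffusion are analyzed in \cite{bdp,fhkm}.

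Bonandin and Herty \cite{bh} applied CBO to \eqref{eq:problem}, replacing $f$ by an average over $M$ fixed scenarios or by a quadrature formula. They proved consistency at the mean-field level, measured rates numerically and compared the costs of one iteration. They left open the analysis at the microscopic level \cite[Remark 2.7]{bh} and the treatment of variable samples \cite{homem}, which are redrawn at each iteration. Their later work \cite{bh2} studies variable samples in a kinetic model. Finite swarms with noisy evaluations are considered in \cite{bm,bfmr}. There, the bounds on the distance to $\xs$ rest on a hypothesis about the positions reached by the agents, which \cite{bfmr} verifies for a simplified dynamics.

These results do not tell how to divide a budget between $N$ and $M$, nor whether CBO can compete with methods designed for noise. The benchmarks are known. Under growth conditions they come from continuum-armed bandits \cite{ksu,bmss}. For strongly convex objectives with $s$ derivatives the optimal cost is $\eps^{-2s/(s-1)}$ \cite{chen,pt}, and it is attained by stochastic approximation with estimated gradients.

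We prove that CBO with variable samples reaches these benchmarks, the second one for $s\le 3$, in every fixed dimension and up to powers of $\log(1/\eps)$. Table \ref{tab:main} lists the results. The update rule is the usual isotropic one, without truncation, memory or restarts, and $\xs$ need not belong to the support of the initial law. To our knowledge, no optimality result was previously available for CBO applied to \eqref{eq:problem}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|c|}\hline
Objective & Scenarios & $N$ & $M$ & Cost, and lower bound\\ \hline
growth exponents $p\ge q$ & independent & $\eps^{-d(p/q-1)}$ & $\eps^{-2p}$ & $\eps^{-2p-d(p/q-1)}$\\ \hline
growth exponents $p=q>1$ & shared & $1$ & $\eps^{-2(p-1)}$ & $\eps^{-2(p-1)}$\\ \hline
smooth of order $s\in(2,3]$ & independent & $\eps^{-2(s-2)/(s-1)}$ & $\eps^{-4/(s-1)}$ & $\eps^{-2s/(s-1)}$\\ \hline
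\end{tabular}
\caption{Theorems \ref{th:growth}, \ref{th:smooth} and \ref{th:lower}, with logarithmic factors omitted. The growth condition is $|x-\xs|^p\lesssim f(x)-f(\xs)\lesssim|x-\xs|^q$ near $\xs$. The number of iterations is polylogarithmic in all cases.}
\label{tab:main}
\end{table}

The last row is the main result. For $s=3$ it prescribes $N\approx\alpha\approx\eps^{-1}$ and $M\approx N^2$. Each agent then knows its objective value only to accuracy $\eps$, yet the value at the consensus point is within about $\eps^2$ of the minimum. Such a result cannot come from treating the sampling error as a small perturbation in the Laplace principle. Indeed it fails for $\alpha=\infty$, where the same number of iterations costs $\eps^{-4}$ (Theorem \ref{th:zero}).

Related effects are known for other methods. An $\eps^{-4}$ barrier for a class of evolution strategies is proved in \cite{act}, and the advantage of sampling far away while moving little is studied in \cite{beyer}. For CBO with additive diffusion, the mean-field bias $O(1/\alpha)$ was obtained in \cite{bdp}. In that variant the user sets the width of the swarm. In the original scheme the width is produced by the dynamics, and this is the main difficulty. We show that, at a critical diffusion strength, the agents spread over many length scales and keep returning to the scale $\alpha^{-1/2}$, at which the weights carry information.

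Section \ref{sec:vs} presents the algorithm, reduces it to a linear equation and proves the upper bounds of the first two rows. Section \ref{sec:crit} treats the third row. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} discusses consequences and limitations.

\section{The variable-sample approach}
\label{sec:vs}

Fix $\lambda,\sigma,\Delta t>0$ with $\lambda\Delta t\le1$. Let $X^1_0,\dots,X^N_0$ be i.i.d.\ with a law $\mu_0$ that has bounded support and is not a Dirac mass. For $k=0,\dots,K$ the algorithm computes
\begin{subequations}
\label{eq:cbo}
\begin{gather}
\hat f^i_k=\frac1M\sum_{j=1}^M F(X^i_k,\bY^{i,j}_k),\qquad
v_k=\frac{\sum_{i}X^i_k\exp(-\alpha_k\hat f^i_k)}{\sum_{i}\exp(-\alpha_k\hat f^i_k)},\\
X^i_{k+1}=X^i_k-\lambda\Delta t\,(X^i_k-v_k)+\sigma\sqrt{\Delta t}\,|X^i_k-v_k|\,Z^i_k,
\end{gather}
\end{subequations}
where the $Z^i_k$ are independent standard Gaussian vectors. The output is $v_K$ and the cost is $(K+1)NM$. For $\alpha_k=\infty$, $v_k$ is the position of an agent with the smallest estimate.

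The scenarios are copies of $\bY$, independent of the initial data and of the $Z^i_k$. With \emph{independent sampling}, all the $\bY^{i,j}_k$ are independent. This is the only option when scenarios cannot be reproduced. With \emph{shared sampling}, $\bY^{i,j}_k=\bY^j_k$ and the $\bY^j_k$ are independent.

Let $e_1$ be the first coordinate vector, let $Z$ be standard Gaussian, and put
\[
a=1-\lambda\Delta t\in[0,1),\qquad b=\sigma\sqrt{\Delta t},\qquad \xi=\log|ae_1+bZ|,\qquad\gamma=-\EE\xi .
\]
The variable $\xi$ has a bounded, continuous, positive density, and $\EE e^{|\xi|/2}<\infty$. Our upper bounds require $\gamma\ge0$. By Jensen's inequality this holds if $d\sigma^2\le2\lambda-\lambda^2\Delta t$, the discrete form of the customary condition $d\sigma^2<2\lambda$.

We write $\zeta(x)=F(x,\bY)-f(x)$ and $\|\zeta\|_{\psi_1}=\inf\{\tau>0:\EE e^{|\zeta|/\tau}\le2\}$.

\begin{assumption}
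\label{ass:growth}
There are $\Lambda\ge1$ and $p\ge q>0$ such that $|\xs|\le\Lambda$ and:
\begin{enumerate}
\item $f(x)-f(\xs)\ge\Lambda^{-1}\min\{|x-\xs|,1\}^p$ for all $x$;
\item $f(x)-f(\xs)\le\Lambda|x-\xs|^q$ for $|x-\xs|\le1$;
\item $\|\zeta(x)\|_{\psi_1}\le\Lambda(1+f(x)-f(\xs))$ for all $x$.
\end{enumerate}
\end{assumption}

Condition 1 is the inverse continuity condition of \cite{fkr} and \cite[Assumption 2.3]{bh}. Locally Lipschitz objectives satisfy condition 2 with $q=1$. The next assumption is used only for shared sampling.

\begin{assumption}
\label{ass:shared}
We have $p>1$, and $\|\zeta(x)-\zeta(\xs)\|_{\psi_1}\le\Lambda|x-\xs|$ for $|x-\xs|\le1$.
\end{assumption}

\paragraph{Conventions.} Throughout, $\eps$ is sufficiently small, $L=\log(1/\eps)$, $N\le e^{L^2}$ and $K\le2L^5$. The threshold for $\eps$ and the positive constants $c,C,A$, which may change from line to line, depend only on $d,a,b,\mu_0$ and on the constants in the assumptions. ``With high probability'' (w.h.p.) means outside an event of probability at most $L^Ce^{-L^2}$, which is less than $\eps$. We write $\nu[g]=\int g\,d\nu$, and $B_R$ is the closed ball of radius $R$ about the origin.

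In the proofs of Sections \ref{sec:vs} and \ref{sec:crit} we normalize $\xs=0$ and $f(\xs)=0$. We fix $R\ge2$ and $c_0>0$ such that $\mu_0(B_R)=1$ and $\mu_0(\{x:|x-v|\ge c_0\})\ge c_0$ for every $v$. Since $v_k$ is a convex combination of the positions, w.h.p.
\begin{equation}
\label{eq:crude}
\max_{i,\,k\le K}|Z^i_k|\le L^2\qquad\text{and}\qquad\max_{i,\,k\le K}|X^i_k|\le R(1+2bL^2)^K\le e^{L^6}.
\end{equation}
We use Bernstein's inequality \cite[Section 2.8]{vershynin} in the following form. If $M\ge L^4$ and $\zeta_1,\dots,\zeta_M$ are i.i.d.\ and centered with $\|\zeta_j\|_{\psi_1}\le\tau$, then
\begin{equation}
\label{eq:bernstein}
\PP\Big(\Big|\frac1M\sum_j\zeta_j\Big|>\frac{\tau L^2}{\sqrt M}\Big)\le2e^{-cL^4}.
\end{equation}
This probability is small enough for a union bound over all agents and iterations.

\subsection{The mean-field equation along a prescribed consensus path}

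For a \emph{deterministic} path $\bv=(v_0,v_1,\dots)$ consider the Markov chain
\begin{equation}
\label{eq:chain}
X_0\sim\mu_0,\qquad X_{k+1}=v_k+a(X_k-v_k)+b|X_k-v_k|Z_k .
\end{equation}
Its law $\nu_k=\nu_k^{\bv}$ depends only on $v_0,\dots,v_{k-1}$. It solves the linear equation $\nu_{k+1}=\nu_kP_{v_k}$, where $P_v$ is the transition kernel of \eqref{eq:chain}. If two such chains use the same noise, start from the same point and have paths with $\max_j|v_j-v_j'|\le\tau$, induction gives
\begin{equation}
\label{eq:coupling}
|X_m-X_m'|\le\tau\prod_{j<m}(2+2b|Z_j|).
\end{equation}

Let $X^i_k(\bv)$ be the chain driven by $X_0^i$ and $(Z^i_j)_j$. For fixed $\bv$ these chains are i.i.d. The agents of \eqref{eq:cbo} are obtained by inserting the realized consensus path. A path has only $dK$ coordinates, so a law of large numbers can hold for all paths at once. This will replace the usual stability estimate for the consensus point.

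\begin{lemma}
\label{lem:lln}
Let $g:\Rd\to[0,1]$ have Lipschitz constant at most $e^{L^2}$. W.h.p., simultaneously for all $k\le K$ and $\bv\in(B_R)^K$,
\[
\Big|\frac1N\sum_{i}g(X^i_k(\bv))-\nu^{\bv}_k[g]\Big|\le\sqrt{\frac{L^{13}\nu^{\bv}_k[g]}{N}}+\frac{L^{13}}N .
\]
\end{lemma}

\begin{proof}
The product in \eqref{eq:coupling} is at most $e^{2L^6}$, both in expectation and when $\max_j|Z_j|\le L^2$. Take a net of $(B_R)^K$ of mesh $e^{-3L^6}$, with at most $e^{CL^{11}}$ elements. On \eqref{eq:crude}, replacing $\bv$ by the nearest element changes both the empirical mean and $\nu_k^{\bv}[g]$ by at most $1/N$. For a fixed element and a fixed $k$, the summands have variance at most $\nu^{\bv}_k[g]$. By Bernstein's inequality for bounded variables, the deviation exceeds $(2L^{12}\nu^{\bv}_k[g]/N)^{1/2}+L^{12}/N$ with probability at most $2e^{-L^{12}}$. A union bound concludes.
\end{proof}

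For $t\in(0,1]$ we define the radii
\[
\rho_k=\max\{e^{-\gamma k-\sqrt k},\,t\}.
\]
If the path shrinks at this speed, the chain follows it with a probability that is only polynomially small in $k$.

\begin{lemma}
\label{lem:hit}
Let $\gamma\ge0$ and $k\ge0$, and suppose that $\gamma=0$ or $\rho_k>t$. If $|v_j|\le R\rho_j$ for all $j\le k$, then
\[
\nu_{k+1}\ge(k+2)^{-C}\rho_k^{-d}\,\Leb\quad\text{on }B_{\rho_k},
\]
where $C$ does not depend on $k$, $t$ or the path.
\end{lemma}

\begin{proof}
Let $D_j=|X_j-v_j|$ and write $X_j-v_j=D_j\omega_j$ with $|\omega_j|=1$. By rotation invariance, the variables $\xi_j=\log|a\omega_j+bZ_j|$ are independent copies of $\xi$, independent of $X_0$. Put $S_j=\xi_0+\dots+\xi_{j-1}$. Since $|D_{j+1}-e^{\xi_j}D_j|\le|v_{j+1}-v_j|\le C_1\rho_{j+1}$ for a constant $C_1$,
\begin{equation}
\label{eq:perturb}
|e^{-S_k}D_k-D_0|\le C_1\sum_{j=1}^k\rho_je^{-S_j}.
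\end{equation}
Fix $T\ge1$ with $3C_1e^{-T}\le c_0/2$, and a large constant $k_0$. Set $n=k$ if $k<k_0$, and $n=\lceil\log k\rceil+1$ otherwise. Let $G$ be the event that $D_0\ge c_0$, that $\xi_j\in[T,T+1]$ for $j<n$ and, when $k\ge k_0$, that
\[
S_k-S_n\in[\log\rho_k,\log\rho_k+1],\qquad S_j-S_n\ge\frac{j-n}{k-n}(S_k-S_n)\quad\text{for }n\le j\le k .
\]
We have $\log\rho_k=-\gamma(k-n)+O(\sqrt k)$. By the local limit theorem for bounded densities \cite[Section XV.5]{feller}, the first displayed condition has probability at least $c/\sqrt k$. Any sequence of increments has a cyclic shift that satisfies the second condition, and cyclic shifts preserve the law and the sum. Imposing the second condition therefore loses at most a factor $k$. Hence $\PP(G)\ge(k+2)^{-C}$.

The sequence $\log\rho_j$ is convex and non-positive, and vanishes at $j=0$. So on $G$ we have $S_j\ge nT+\frac jk\log\rho_k\ge nT+\log\rho_j$ for $n<j\le k$. The sum in \eqref{eq:perturb} is then at most $\sum_{j\ge1}e^{-jT}+(k-n)e^{-nT}\le3e^{-T}$. It follows that $c\rho_k\le D_k\le(k+2)^C\rho_k$ on $G$. Given the past, $X_{k+1}$ is Gaussian with covariance $b^2D_k^2I$, and on $G$ its mean has norm at most $CD_k$. Its density on $B_{\rho_k}$ is thus at least $cD_k^{-d}$.
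\end{proof}

\subsection{The joint limit in $N$, $M$ and $\alpha$ at the microscopic level}

We first give a statement that makes no assumption on how the estimates $\hat f^i_k$ are produced.

\begin{proposition}
\label{prop:loc}
Let Assumption \ref{ass:growth} hold and let $\gamma\ge0$. Let $t\in[\eps/2,1]$ and $1\le n\le K$, with $\gamma=0$ or $\rho_{n-1}>t$. Suppose that $N\ge L^At^{-d(p/q-1)}$ for a sufficiently large constant $A$, and that $\alpha_k\ge L^7t^{-p}$ for $k\le n$. Suppose also that w.h.p.\ there are numbers $\beta_k$ such that
\begin{equation}
\label{eq:accuracy}
|\hat f^i_k-\beta_k-f(X^i_k)|\le\frac12f(X^i_k)+\frac{t^p}{16\Lambda}\qquad\text{for all $i$ and all }k\le n .
\end{equation}
Then w.h.p.\ $|v_k|\le2\rho_k$ for $1\le k\le n$.
\end{proposition}

\begin{proof}
Define $\tau_k\le\rho_k$ by $\Lambda\tau_k^q=\rho_k^p/(12\Lambda)$, and let $g_k(x)=(1-|x|/\tau_k)_+$. We work on the event where \eqref{eq:crude}, \eqref{eq:accuracy} and Lemma \ref{lem:lln} for $g_1,\dots,g_n$ hold. We have $|v_0|\le R$. Assume that $|v_j|\le R\rho_j$ for $j<k$. Lemma \ref{lem:hit}, applied to the realized path, gives
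\[
\nu_k[g_k]\ge L^{-C}(\tau_k/\rho_k)^d\ge L^{-C}t^{d(p/q-1)}\ge4L^{13}/N .
\]
By Lemma \ref{lem:lln} the empirical mean of $g_k$ is positive, so some agent lies in $B_{\tau_k}$. For this agent, $\hat f_k^i-\beta_k\le3\rho_k^p/(16\Lambda)$. Every agent outside $B_{\rho_k}$ has $\hat f_k^i-\beta_k\ge7\rho_k^p/(16\Lambda)$. Therefore
\[
|v_k|\le\rho_k+Ne^{L^6}e^{-L^7/(4\Lambda)}\le2\rho_k ,
\]
which closes the induction.
\end{proof}

\begin{theorem}
\label{th:growth}
Let Assumption \ref{ass:growth} hold and let $\gamma\ge0$. For a sufficiently large constant $A$, take
\[
K=\min\{k:\gamma k+\sqrt k\ge\log(2/\eps)\},\qquad N=\lceil L^A\eps^{-d(p/q-1)}\rceil,\qquad\alpha_k\equiv\alpha\in[L^8\eps^{-p},\infty].
\]
Then $|v_K-\xs|\le\eps$ with probability at least $1-\eps$ in each of the following cases:
\begin{enumerate}
\item the sampling is independent and $M=\lceil L^5\eps^{-2p}\rceil$;
\item the sampling is shared, Assumption \ref{ass:shared} holds and $M=\lceil L^5\eps^{-2(p-1)}\rceil$.
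\end{enumerate}
\end{theorem}

\begin{proof}
We apply Proposition \ref{prop:loc} with $t=\eps/2$ and $n=K$, so that $\rho_K=\eps/2$. Only \eqref{eq:accuracy} has to be checked. The scenarios of iteration $k$ are independent of the positions $X^i_k$, so \eqref{eq:bernstein} applies conditionally on these. In case 1 it gives $|\hat f^i_k-f(X^i_k)|\le\Lambda L^{-1/2}\eps^p(1+f(X^i_k))$ w.h.p., and we take $\beta_k=0$.

In case 2 we take $\beta_k=\frac1M\sum_jF(0,\bY^j_k)$. Put $m(x)=\min\{|x|,1\}$. The assumptions give $\|\zeta(x)-\zeta(0)\|_{\psi_1}\le C(m(x)+f(x))$ for all $x$. Moreover $\eps^{p-1}m(x)\le\eps^p+m(x)^p\le\eps^p+\Lambda f(x)$. The left side of \eqref{eq:accuracy} is thus at most $CL^{-1/2}(\eps^p+f(X^i_k))$ w.h.p.
\end{proof}

\begin{remark}
\label{rem:saa}
Case 2 also holds for one fixed sample under the additional Assumptions 2.1 and 2.4 of \cite{bh}. These say that $F$ is locally Lipschitz in $x$, uniformly in the scenario, and does not depend on the scenario outside a compact set. Then $\zeta$ is uniformly Lipschitz and compactly supported. Applying \eqref{eq:bernstein} on a net of mesh $\eps^{p+1}$ gives \eqref{eq:accuracy} at all points simultaneously. The outputs of CBO for $f$ and for its sample average are therefore within $2\eps$ of each other w.h.p. This is a quantitative, time-discrete version of the microscopic statement asked for in \cite[Remark 2.7]{bh}.
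\end{remark}

\section{The critical diffusion approach}
\label{sec:crit}

For a non-degenerate minimizer and independent sampling, Theorem \ref{th:growth} gives the cost $\eps^{-4}$. We now show that the consensus point does better when $f$ has a Taylor expansion at $\xs$.

\begin{assumption}
\label{ass:smooth}
Assumption \ref{ass:growth} holds with $p=q=2$. There are $s\in(2,3]$ and a symmetric matrix $H$ such that, for $|y|\le1$,
\[
\big|f(\xs+y)-f(\xs)-\tfrac12y^THy\big|\le\Lambda|y|^s,
\]
and the $2$-Wasserstein distance between the laws of $\zeta(\xs+y)$ and $\zeta(\xs)$ is at most $\Lambda|y|$.
\end{assumption}

It follows that $2\Lambda^{-1}I\le H\le2\Lambda I$. No differentiability is required away from $\xs$, and the variance of the noise may depend on $x$.

In this section the diffusion is \emph{critical}, by which we mean $\gamma=0$. A critical $\sigma$ exists for every $d$, $\lambda$ and $\Delta t$ as above, because $\EE\xi$ is continuous in $b$, negative for small $b$ and positive for large $b$. It does not depend on the objective. For example, if $\lambda\Delta t=1$ it is given by $b=\exp(-\EE\log|Z|)$. With a constant $A_1$ to be fixed in Proposition \ref{prop:contract}, we set
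\begin{equation}
\label{eq:param}
\begin{gathered}
r=\eps^{1/(s-1)},\qquad t_1=rL^{-A_1},\qquad J=\lceil L^2\rceil,\qquad K=\lceil L^5\rceil,\\
N=\lceil r^{-2(s-2)}\rceil,\qquad M=\lceil L^5t_1^{-4}\rceil,\qquad
\alpha_k=\begin{cases}L^7t_1^{-2},&k\le3J,\\ r^{-2},&k>3J.\end{cases}
\end{gathered}
\end{equation}
Thus $\alpha$ is lowered once, by a logarithmic factor. The first phase brings the consensus point within $2t_1$ of $\xs$. The second phase has to reduce the error from there to about $r^{s-1}=\eps$.

\subsection{Contraction at the mean-field level}
\label{subsec:mf}

This subsection concerns the chain \eqref{eq:chain} along a deterministic path with $|v_j|\le R\max\{e^{-\sqrt j},r\}$ for $j<J$. \emph{From now on, until the end of the subsection, we measure lengths in units of $r$.} This does not change the form of \eqref{eq:chain}. We write $P=P_0$ and
\begin{gather*}
w(x)=e^{-x^THx/2},\qquad\Psi(x)=xw(x),\qquad\varphi(x)=\min\{|x|,|x|^{-1}\}^{1/2},\\
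W_k=\nu_k[w],\qquad\Sigma_k=\nu_k[xx^Tw],\qquad Q_k=\nu_k[\varphi].
\end{gather*}
Here $W_k$ is the total Gibbs weight, and $Q_k$ measures the mass at distance of order one from the minimizer. The functions $w$ and $\varphi$ are $\frac12$-H\"older continuous. Since $e^{-\sqrt J}\le r$, Lemma \ref{lem:hit} with $t=r$ provides a constant $A_0$ such that, for $J<k\le K$,
\begin{equation}
\label{eq:mass}
W_k,\;Q_k\ge L^{-A_0}\qquad\text{if }|v_j|\le1\text{ for }J\le j<k .
\end{equation}

We need three lemmas. The first says that the chain forgets its direction at a geometric rate, although its distance from the origin does not contract.

\begin{lemma}
\label{lem:odd}
There is $\kappa\in(0,1)$ such that, for all $l\ge0$ and $x\ne0$,
\[
|P^l\Psi(x)|\le C\kappa^l,\qquad|\nabla P^l\Psi(x)|\le C\min\{\kappa^l,|x|^{-1}\},\qquad|\nabla P^l\Psi(x)-a^lI|\le C^{l+1}|x| .
\]
\end{lemma}

\begin{proof}
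Choose $\kappa\in(a,1)$ larger than the total variation distance between $\cN(ae_1,b^2I)$ and $\cN(-ae_1,b^2I)$. If $g$ is odd, then $Pg$ is odd and $|Pg(x)|=\frac12|Pg(x)-Pg(-x)|\le\kappa\|g\|_\infty$. This proves the first bound.

Next we show by a reflection argument that
\begin{equation}
\label{eq:linear}
|P^l\Psi(x)|\le C\kappa^l|x| .
\end{equation}
For $l\ge1$ let $p_l(x,y)$ be the density of $P^l(x,\cdot)$. Let $\mathbb H$ be an open half-space whose boundary contains the origin, let $y\mapsto y^*$ be the reflection in that boundary, and put $\bar p_l(x,y)=p_l(x,y)-p_l(x,y^*)$. The kernel commutes with reflections, so
\[
\bar p_{l+1}(x,y)=\int_{\mathbb H}\bar p_l(x,z)\,\bar p_1(z,y)\,dz .
\]
For $x,y\in\mathbb H$ we have $|y-ax|\le|y^*-ax|$. Hence $\bar p_1\ge0$ on $\mathbb H\times\mathbb H$, and the same holds for every $\bar p_l$. Any two points of equal norm are exchanged by such a reflection. So on each sphere about the origin, $p_l(x,y)$ is a non-decreasing function of $u=x\cdot y/(|x||y|)$. On the half-sphere $\{u>0\}$, the function $D(y)=p_l(x,y)-p_l(x,-y)$ is then non-negative and non-decreasing in $u$. Let $\bar u>0$ be the mean of $u$ over this half-sphere. Chebyshev's association inequality on each half-sphere gives
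\[
|P^l\Psi(x)|\le\int_{u>0}|y|D(y)\,dy\le\frac1{\bar u}\int_{u>0}|y|\,u\,D(y)\,dy=\frac1{\bar u}\int\frac{x\cdot y}{|x|}\,p_l(x,y)\,dy=\frac{a^l|x|}{\bar u},
\]
because $P^l(x,\cdot)$ has mean $a^lx$. This proves \eqref{eq:linear}.

The remaining two bounds are clear for $l=0$. For $l\ge1$ we differentiate the Gaussian density $p_1$ and obtain
\[
|\nabla Pg(x)|\le\frac C{|x|}\,\EE\big[(1+|Z|^2)\,|g(ax+b|x|Z)|\big].
\]
The second bound follows by taking $g=P^{l-1}\Psi$, which satisfies $|g(x)|\le C\min\{\kappa^l|x|,1\}$. The third follows by taking $g=P^{l-1}(\Psi-\mathrm{id})$, which satisfies $|g(x)|\le C^l|x|^2$.
\end{proof}

The second lemma says that a small path makes the mass vary slowly from one length scale to the next. Most of the Gibbs weight then lies far inside the unit ball.

\begin{lemma}
\label{lem:flat}
For each $\theta\in(0,\frac14]$ there is a constant $A_\theta\ge2A_0+2$ with the following property. Let $\eps$ be small, depending also on $\theta$. Let $n\le K$, and suppose that $|v_j|\le\eta:=L^{-A_\theta}$ for $J\le j\le n$. Then, for $2J\le k\le n$,
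\[
Q_k\le C\theta W_k,\qquad Q_k\le CQ_{k-1},\qquad|W_k-W_{k-1}|\le C\theta W_{k-1},\qquad cQ_kI\le\Sigma_k\le CQ_kI,
\]
where $c$ and $C$ do not depend on $\theta$.
\end{lemma}

\begin{proof}
Under $P$, the logarithm of the norm performs a random walk $S_m$ with steps distributed as $\xi$. We use the Bernoulli part decomposition \cite{mcdonald}. The law of $\xi$ dominates $\beta$ times the uniform law on $[0,2]$, for some $\beta>0$. A uniform variable on $[0,2]$ is the sum of a uniform variable on $[0,1]$ and an independent fair $\{0,1\}$-valued variable. Hence $S_m=S'+S''$ in law, where, conditionally on a binomial $(m,\beta)$ number $m'$, the variable $S''$ is binomial $(m',\frac12)$ and independent of $S'$. Within distance $\theta m'/10$ of $m'/2$, neighboring probabilities of $S''$ differ by a factor of at most $e^\theta$. The events $m'<\beta m/2$ and $|S''-m'/2|>\theta m'/20$ have exponentially small probability. Thus there is $c_\theta>0$ such that, for large $m$ and all Borel sets $E$,
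\begin{equation}
\label{eq:ratio}
\PP(S_m\pm1\in E)\le e^\theta\,\PP(S_m\in E)+e^{-c_\theta m}.
\end{equation}

Take $m=\lceil C_\theta\log L\rceil$, with $C_\theta$ so large that $\theta^{-2}e^{-c_\theta m}\le L^{-A_0-1}$. For $2J-1\le k\le n$ put $\nu'=\nu_{k-m}P^m$. Let $\mathcal A=\{\frac12\le|x|\le3\}$, and let $g_0$ be a fixed Lipschitz function between the indicators of $\{1\le|x|\le e\}$ and of $\mathcal A$. By \eqref{eq:coupling}, we can choose $A_\theta$ so that
\begin{equation}
\label{eq:compare}
|\nu_k[g]-\nu'[g]|\le C(C^m\eta)^{1/2}\le L^{-A_0-1}\qquad\text{for }g\in\{w,\varphi,g_0\}.
\end{equation}
By \eqref{eq:mass}, errors of this size are negligible compared with $W_k$ and $Q_k$.

For $j\in\mathbb Z$ let $\ell_j=\nu'(e^j\le|x|<e^{j+1})+\theta^{-1}e^{-c_\theta m}$. Since $1+\theta\le e^\theta$, \eqref{eq:ratio} gives $\ell_{j\pm1}\le e^\theta\ell_j$. Together with \eqref{eq:compare}, this yields
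\[
Q_k\le C\sum_je^{-|j|/2}\ell_j\le C\ell_0,\qquad\frac{\ell_0}\theta\le C\sum_{1\le j\le1/\theta}\ell_{-j}\le CW_k,\qquad\ell_0\le\nu_k(\mathcal A)+2L^{-A_0-1}.
\]
Hence $Q_k\le C\theta W_k$ and $Q_k\le C\nu_k(\mathcal A)$.

Now let $k\ge2J$. From $\EE e^{|\xi|/2}<\infty$ we get $P\varphi\le C\varphi$. We also have $|Pw-w|\le C\varphi$: for $|x|\le1$ use that $w$ is Lipschitz, and for $|x|\ge1$ use $w(y)\le C|y|^{-1/2}$. Replacing $P$ by $P_{v_{k-1}}$ costs at most $C\sqrt\eta\le CQ_{k-1}$ in both inequalities. This proves the second and third claims. Finally, one step from a point of $\mathcal A$ has density at least $c$ on $B_1$. So $\Sigma_k\ge c\,\nu_{k-1}(\mathcal A)I\ge cQ_{k-1}I\ge cQ_kI$. The upper bound follows from $|x|^2w\le C\varphi$.
\end{proof}

The contraction in one step will be of order $Q_k/W_k$, which is small. The third lemma shows that the total contraction is large. This is where criticality is decisive.

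\begin{lemma}
\label{lem:occupation}
Under the hypotheses of Lemma \ref{lem:flat} with $n=K$, we have $\sum_{k=3J+1}^{K-1}Q_k\ge c\sqrt K$.
\end{lemma}

\begin{proof}
Let $\Phi(x)=\log(1+|x|)$. For $|x|\le1$ we have $P\Phi(x)\le C|x|$. For $|x|\ge1$, the identity $\EE\xi=0$ gives
\[
P\Phi(x)-\Phi(x)\le\EE\log(e^\xi+|x|^{-1})=\EE\log(1+e^{-\xi}|x|^{-1})\le|x|^{-1/2}\,\EE e^{-\xi/2}.
\]
Since $\Phi$ is Lipschitz and $\eta\le Q_k$, it follows that $\nu_{k+1}[\Phi]\le\nu_k[\Phi]+CQ_k$ for $3J<k<K$. Also $\EE|X_{3J+1}|\le C^J/r$, so $\nu_{3J+1}[\Phi]\le CL^2$, which is negligible compared with $\sqrt K$. It remains to prove $\nu_K[\Phi]\ge c\sqrt K$.

Let $P^{(u)}(x,\cdot)$ be $P(x,\cdot)$ conditioned on the sphere of radius $e^u|x|$. Then $P$ is the mixture of the kernels $P^{(u)}$ over the law of $\xi$. The measure $\Leb\,P^{(u)}$ is invariant under orthogonal maps and gives each ball $B_\tau$ the mass $e^{-du}\Leb(B_\tau)$. It therefore equals $e^{-du}\Leb$. By translation invariance the same is true for the corresponding components $P_v^{(u)}$ of $P_v$, whatever $v$ is.

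The initial points at distance at least $c_0/r$ from $v_0$ contribute to $\nu_1$ a measure $\tilde\nu$ of mass at least $c_0$ and density at most $C$. Hence $\tilde\nu P^{(u_1)}_{v_1}\cdots P^{(u_{K-1})}_{v_{K-1}}$ has the same mass, and density at most $C\exp(-d\sum_ju_j)$. If $\sum_ju_j\ge2\sqrt K$, it gives mass at least $c_0/2$ to $\{|x|\ge e^{\sqrt K}\}$. For independent $u_j$ distributed as $\xi$, this happens with probability at least $c$ by the central limit theorem. Thus $\nu_K[\Phi]\ge c\sqrt K$.
\end{proof}

We can now show that every approximate solution of the consensus equation $W_kv_k=\nu_k[\Psi]$ that starts near the minimizer converges to it, up to the size of the residual.

\begin{proposition}
\label{prop:contract}
There is a constant $A_1$ with the following property. Let $\delta=L^{14}r^{s-2}$ and $3J\le n\le K$. Suppose that $|v_j|\le\eta_0:=2L^{-A_1}$ for $J\le j\le3J$, and that
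\begin{equation}
\label{eq:residual}
|\nu_k[\Psi]-W_kv_k|\le\delta(1+|v_k|)\qquad\text{for }3J<k\le n .
\end{equation}
Then $|v_k|\le1$ for $J\le k\le n$. If $n=K$, then $|v_K|\le L^{A_0+6}\delta$.
\end{proposition}

\begin{proof}
A small constant $\theta$ will be fixed in Step 3. Until then, $c$, $C$ and the $O$-terms are uniform in $\theta$. We take $\eta$ from Lemma \ref{lem:flat} and set $A_1=A_\theta+2A_0+2$ and $\delta'=L^{A_0}\delta$. Note that $\delta'$ is smaller than any fixed negative power of $L$, and that $\kappa^J\le\delta$.

Put $U_k=X_k-v_k$ and $\Delta_k=v_{k+1}-v_k$. Given $U_k$, the variable $U_{k+1}+\Delta_k$ has law $P(U_k,\cdot)$. For bounded $g$ and $k\ge2J$, telescoping gives
\begin{equation}
\label{eq:telescope}
\EE g(U_k)=\EE P^{k-2J}g(U_{2J})+\sum_{l=0}^{k-2J-1}\EE\big[P^lg(U_{k-l})-P^lg(U_{k-l}+\Delta_{k-l-1})\big].
\end{equation}

\emph{Step 1: a rough bound.} Let $3J\le k<n$, and suppose that $|v_j|\le\eta'\le1$ for $J\le j\le k$. Then $\nu_{k+1}[\Psi]=\EE P\Psi(U_k)+O(\eta')$. By \eqref{eq:telescope} with $g=P\Psi$ and Lemma \ref{lem:odd}, this is $O(\eta'+\delta)$. From \eqref{eq:residual} and \eqref{eq:mass} we get
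\begin{equation}
\label{eq:rough}
|v_{k+1}|\le CL^{A_0}(\eta'+\delta).
\end{equation}

\emph{Step 2: a closed recursion.} In this step and the next, $3J<k<n$ and $|v_j|\le\eta$ for $J\le j\le k+1$. With $\vartheta=\kappa^{1/4}$, define
\[
u_k=\frac{\EE\Psi(U_k)}{W_k},\qquad\pi_k=\frac{Q_k}{W_k},\qquad\cM_k=\sum_{l=0}^{k-2J-1}\vartheta^l|\Delta_{k-l-1}| .
\]
Lemma \ref{lem:flat} gives $\pi_k\le C\theta$ and $\pi_{k+1}\le C\pi_k$. Since $\nu_k[\nabla\Psi]=W_kI-\Sigma_kH$, Taylor's formula and \eqref{eq:residual} give $\EE\Psi(U_k)=\Sigma_kHv_k+O(|v_k|^2+\delta)$. As $\eta\le\theta Q_k$, we obtain
\begin{equation}
\label{eq:u}
u_k=W_k^{-1}\Sigma_kHv_k+O(\theta\pi_k|v_k|+\delta'),\qquad|u_k|\le C(\pi_k|v_k|+\delta').
\end{equation}
This uses the bound on the path only up to time $k$, so it holds for $k+1$ as well.

Let $\Theta=P\Psi-a\Psi$. Another Taylor expansion gives
\begin{equation}
\label{eq:onestep}
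\EE\Psi(U_{k+1})=a\,\EE\Psi(U_k)+\EE\Theta(U_k)-(W_{k+1}I-\Sigma_{k+1}H)\Delta_k+O(\eta|\Delta_k|).
\end{equation}
We estimate $\EE\Theta(U_k)$ by \eqref{eq:telescope}. The first term there is $O(\delta)$. The linear parts of $P^{l+1}\Psi$ and $aP^l\Psi$ cancel, so Lemma \ref{lem:odd} gives
\[
|\nabla P^l\Theta|\le C\min\{\kappa^{l/2}(w+\varphi),\,C^l\varphi\}.
\]
The segment between $U_{k-l}$ and $U_{k-l}+\Delta_{k-l-1}$ stays within distance $\eta$ of $X_{k-l}$. Along it, $w$ and $\varphi$ differ from their values at $X_{k-l}$ by at most $C\sqrt\eta\le CQ_{k-l}$. The $l$-th summand is therefore at most
\[
C\min\{\kappa^{l/2},C^l\theta\}\,W_{k-l}\,|\Delta_{k-l-1}| .
\]
There is $\iota\in(0,1)$, independent of $\theta$, such that $\min\{\kappa^{l/2},C^l\theta\}\le\kappa^{(1-\iota)l/2}(C^l\theta)^\iota\le\theta^\iota\kappa^{l/3}$. For small $\theta$, Lemma \ref{lem:flat} gives $W_{k-l}\le\kappa^{-l/12}W_k$. Hence $|\EE\Theta(U_k)|\le C\theta^\iota W_k\cM_k+C\delta$. Dividing \eqref{eq:onestep} by $W_{k+1}=(1+O(\theta))W_k$, we arrive at
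\begin{equation}
\label{eq:recursion}
u_{k+1}+\Delta_k=au_k+O\big(\theta|u_k|+\theta|\Delta_k|+\theta^\iota\cM_k+\delta'\big).
\end{equation}
By \eqref{eq:u}, $|u_{k+1}|\le C(\pi_k|v_k|+\theta|\Delta_k|+\delta')$. For small $\theta$ the terms $\theta|\Delta_k|$ can be absorbed, and so
\begin{equation}
\label{eq:delta}
|\Delta_k|\le C(\pi_k|v_k|+\theta^\iota\cM_k+\delta').
\end{equation}

\emph{Step 3: a Lyapunov function.} Let $z_k=v_k+u_k$ and $\|z\|=|H^{1/2}z|$. By \eqref{eq:u}, $|z_k-v_k|\le C(\theta|v_k|+\delta')$, and hence $|v_k|\le C(\|z_k\|+\delta')$. Equations \eqref{eq:u}, \eqref{eq:recursion} and \eqref{eq:delta} give
\[
z_{k+1}=\big(I-(1-a)W_k^{-1}\Sigma_kH\big)z_k+O\big(\theta\pi_k\|z_k\|+\theta^\iota\cM_k+\delta'\big).
\]
By Lemma \ref{lem:flat}, the symmetric matrix $(1-a)W_k^{-1}H^{1/2}\Sigma_kH^{1/2}$ has its eigenvalues in $[c_1\pi_k,1]$ for small $\theta$. Also $\cM_{k+1}=\vartheta\cM_k+|\Delta_k|$. With constants $c_1,C_2$ independent of $\theta$, we thus have
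\begin{align*}
\|z_{k+1}\|&\le(1-c_1\pi_k+C_2\theta\pi_k)\|z_k\|+C_2\theta^\iota\cM_k+C_2\delta',\\
\cM_{k+1}&\le(\vartheta+C_2\theta^\iota)\cM_k+C_2\pi_k\|z_k\|+C_2\delta' .
\end{align*}
Put $c_2=c_1/(4C_2)$ and $\cL_k=\|z_k\|+c_2\cM_k$. We now fix $\theta$ so small that, in addition to the earlier requirements, $C_2\theta\le c_1/4$, $C_2\theta^\iota(1+1/c_2)\le(1-\vartheta)/2$, and the bound $\pi_k\le C\theta$ implies $c_1\pi_k\le1-\vartheta$. Then
\begin{equation}
\label{eq:lyapunov}
\cL_{k+1}\le(1-\tfrac12c_1\pi_k)\cL_k+C\delta' .
\end{equation}

\emph{Step 4: conclusion.} We may assume $n>3J$. We prove by induction that $|v_j|\le L^{A_0+1}\eta_0$ for $J\le j\le n$. By \eqref{eq:rough}, $|v_{3J+1}|\le CL^{A_0}\eta_0\le\eta$. By \eqref{eq:u}, $\cL_{3J+1}\le CL^{A_0}\eta_0$. Suppose that the claim holds up to some $k$ with $3J<k<n$. Then \eqref{eq:rough} and the choice of $A_1$ give $|v_{k+1}|\le CL^{2A_0+1}\eta_0\le\eta$. So \eqref{eq:lyapunov} holds at the times $3J+1,\dots,k$, and
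\[
|v_{k+1}|\le C(\cL_{k+1}+\delta')\le C(\cL_{3J+1}+K\delta')\le L^{A_0+1}\eta_0 .
\]
This proves the claim, and with it the first assertion.

If $n=K$, we iterate \eqref{eq:lyapunov}. Since $W_k\le1$, we have $\pi_k\ge Q_k$. Lemma \ref{lem:occupation} then gives $|v_K|\le Ce^{-c\sqrt K}+CK\delta'\le L^{A_0+6}\delta$.
\end{proof}

\subsection{The optimal rate at the microscopic level}

We return to the original unit of length.

\begin{theorem}
\label{th:smooth}
Let Assumption \ref{ass:smooth} hold and let $\gamma=0$. Run \eqref{eq:cbo} with independent sampling and the parameters \eqref{eq:param}. Then there is a constant $A$ such that
\[
\PP\big(|v_K-\xs|\le L^A\eps\big)\ge1-\eps\qquad\text{and}\qquad(K+1)NM\le L^A\eps^{-2s/(s-1)} .
\]
\end{theorem}

Replacing $\eps$ by $\eps L^{-A-1}$ gives accuracy $\eps$ and changes the cost only by a power of $L$.

\begin{proof}
The bound on the cost is immediate from \eqref{eq:param}. By \eqref{eq:bernstein}, w.h.p.
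\begin{equation}
\label{eq:noise}
|\hat f^i_k-f(X^i_k)|\le\Lambda L^{-1/2}t_1^2\,(1+f(X^i_k))\qquad\text{for all $i$ and all }k\le K .
\end{equation}
Since $s>2$, we have $t_1\ge\eps$, and $N$ exceeds any fixed power of $L$. Proposition \ref{prop:loc} thus applies with $t=t_1$ and $n=3J$. It shows that w.h.p.\ the rescaled path $(v_j/r)_{j\le3J}$ satisfies the hypotheses of Subsection \ref{subsec:mf} and of Proposition \ref{prop:contract}. It remains to verify \eqref{eq:residual} for the rescaled path.

Fix $k>3J$. Write $\alpha=r^{-2}$ and $x^i=X^i_k/r$, and let $\psi$ be the constant $1$ or a coordinate function. We compare $\frac1N\sum_i\psi(x^i)e^{-\alpha\hat f^i_k}$ with $\frac1N\sum_i\psi(x^i)w(x^i)$. Agents with $|X^i_k|>1$ have $\hat f^i_k\ge1/(4\Lambda)$ by \eqref{eq:noise}. By \eqref{eq:crude}, they contribute at most $e^{-c\alpha}$ to either average.

Let $\chi(u)=\exp(-\max\{-1,\min\{u,1\}\})$. For the other agents, \eqref{eq:noise} gives
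\[
e^{-\alpha\hat f^i_k}=e^{-\alpha f(X^i_k)}\,\chi\big(\alpha(\hat f^i_k-f(X^i_k))\big).
\]
Let $h(X)=\EE\chi(\alpha\bar\zeta(X))\in[e^{-1},e]$, where $\bar\zeta(X)$ is the mean of $M$ independent copies of $\zeta(X)$. We couple each copy optimally with a copy of $\zeta(0)$. The differences are independent and centered, and $\chi$ is Lipschitz. Hence
\[
|h(X)-h(0)|\le C\alpha|X|/\sqrt M\le C|X|\qquad\text{for }|X|\le1 .
\]
For $|x|\le1/r$, both $\alpha f(rx)$ and $\frac12x^THx$ are at least $|x|^2/\Lambda$, and they differ by at most $\Lambda r^{s-2}|x|^s$. As $r\le r^{s-2}$, it follows that
\[
|\psi(x)|\,\big|e^{-\alpha f(rx)}h(rx)-h(0)w(x)\big|\le Cr^{s-2}\qquad\text{for }|x|\le1/r .
\]
Given the positions, the variables $\psi(x^i)e^{-\alpha f(X^i_k)}\chi(\alpha(\hat f^i_k-f(X^i_k)))\mathbf 1_{|X^i_k|\le1}$ are independent and bounded by $C$. By Hoeffding's inequality, their average is w.h.p.\ within $L^2/\sqrt N\le L^2r^{s-2}$ of its conditional mean. Altogether, w.h.p.\ for all $\psi$ and all $3J<k\le K$,
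\begin{equation}
\label{eq:weights}
\Big|\frac1N\sum_i\psi(x^i)e^{-\alpha\hat f^i_k}-\frac{h(0)}N\sum_i\psi(x^i)w(x^i)\Big|\le CL^2r^{s-2}.
\end{equation}

We also apply Lemma \ref{lem:lln} to the functions $(\psi w)(\cdot/r)$, mapped affinely into $[0,1]$. Suppose that $v_0,\dots,v_{k-1}\in B_R$. Then the second average in \eqref{eq:weights} is within $CL^{13}r^{s-2}$ of $W_k$, or of the corresponding coordinate of $\nu_k[\Psi]$, computed along the realized rescaled path. The definition of $v_k$ says that $\sum_i(x^i-v_k/r)e^{-\alpha\hat f^i_k}=0$. Dividing by $Nh(0)$, we obtain \eqref{eq:residual} at time $k$.

By induction on $k$, Proposition \ref{prop:contract} with $n=k$ gives $|v_k|\le r\le R$, so \eqref{eq:residual} holds up to $k=K$. The same proposition then yields $|v_K|\le rL^{A_0+6}\delta=L^{A_0+20}\eps$.
\end{proof}

\begin{remark}
Each agent estimates $f$ without bias, but its Gibbs weight is biased by the factor $h$, which depends on the position. This is why we take $M$ of order $\alpha^2$. The $N$ agents then average out the remaining fluctuations.
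\end{remark}

\section{Lower bounds}
\label{sec:lower}

We say that a method \emph{solves} a class of problems if, on each of them, its output is within $\eps$ of $\xs$ with probability at least $3/4$.

\subsection{Arbitrary methods}

The following bounds use standard testing arguments \cite{tsybakov}, and their exponents are the familiar ones \cite{chen,pt,ksu,bmss}. We prove them in order to cover exactly the classes considered above. Methods may be adaptive and randomized.

\begin{theorem}
\label{th:lower}
Let $\Lambda$ be sufficiently large in terms of $d,p,q,s$.
\begin{enumerate}
\item A method that solves the class of Assumption \ref{ass:growth} with $n$ evaluations, each with a new unobserved scenario, has $n\ge c\,\eps^{-2p-d(p/q-1)}$.
\item For the class of Assumption \ref{ass:smooth}, such a method has $n\ge c\,\eps^{-2s/(s-1)}$.
\item A method that solves the class of Assumptions \ref{ass:growth} and \ref{ass:shared} with $n$ scenarios has $n\ge c\,\eps^{-2(p-1)}$, even if it observes and reuses them.
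\end{enumerate}
\end{theorem}

\begin{proof}
If two problems have minimizers more than $2\eps$ apart, the two laws of the observations must be at total variation distance at least $1/2$. In parts 1 and 2 we take $F=f+Y$ with $Y\sim\cN(0,1)$. The Kullback--Leibler divergence between the observations under $f$ and under $\tilde f$ is then $\frac12\EE_f\sum_j(f-\tilde f)^2(x_j)$, where $x_1,\dots,x_n$ are the evaluation points.

\emph{Part 1.} For $|z|\le4\eps$ let
\[
g(x)=\max\{|x|,5\eps\}^p,\qquad f_z(x)=g(x)-(\eps^p-|x-z|^q)_+ .
\]
Then $f_z(x)-f_z(z)=g(x)-(5\eps)^p+\min\{|x-z|^q,\eps^p\}$. For $|x-z|\le14\eps$ the minimum is at least $14^{-p}|x-z|^p$. For $|x-z|\ge14\eps$ we have $g(x)-(5\eps)^p\ge c|x-z|^p$. Also $g(x)-(5\eps)^p\le5^p|x-z|^p$ everywhere. So $f_z$ belongs to the class and has minimizer $z$.

The function $f_z$ differs from $g$ by at most $\eps^p$, and only in the open ball of radius $\tau=\eps^{p/q}$ about $z$. Each of the two balls $\pm3\eps e_1+B_\eps$ contains at least $m=(\eps/(2\tau))^d$ points that are $2\tau$-separated. Each therefore contains a point $z$ whose $\tau$-ball receives at most $n/m$ evaluations in expectation under $g$. By Pinsker's inequality, the observations under these two functions $f_z$ are at distance at most $\eps^p\sqrt{n/m}$. Hence $n\ge m\eps^{-2p}/4$.

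\emph{Part 2.} Let $r=\eps^{1/(s-1)}$, and let $\phi:\Rd\to[0,1]$ be smooth, equal to $1$ on $B_1$ and supported in $B_2$. Take $f(x)=\frac12|x|^2$ and $\tilde f(x)=\frac12|x|^2-3\eps(x\cdot e_1)\phi(x/r)$. The Hessian of $\tilde f$ is $I+O(\eps/r)$, so $\tilde f$ is strongly convex with minimizer $3\eps e_1$. Its second-order Taylor remainder there is $3\eps(x\cdot e_1)(1-\phi(x/r))$. This vanishes on $B_r$ and is bounded by $3|x|^s\le C|x-3\eps e_1|^s$ elsewhere. Both functions thus belong to the class. Since $|f-\tilde f|\le6\eps r$, Pinsker's inequality gives $n\ge c(\eps r)^{-2}$.

\emph{Part 3.} Let $f_\pm$ be the functions $f_z$ with $z=\pm3\eps e_1$ and with $q$ replaced by $p$. Their difference is bounded by $\eps^p$ and has Lipschitz constant at most $C\eps^{p-1}$. Take
\[
F(x,Y)=\tfrac12(f_++f_-)(x)+\tfrac12\eps^{1-p}\,Y\,(f_+-f_-)(x),\qquad Y\sim\cN(\pm\eps^{p-1},1).
\]
The two problems have objectives $f_\pm$ and belong to the class. The divergence between $n$ scenarios under the two laws is $2n\eps^{2(p-1)}$, which gives the claim.
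\end{proof}

\subsection{CBO at zero temperature}

Theorem \ref{th:growth} allows $\alpha=\infty$. We now show that the rate of Theorem \ref{th:smooth} is then out of reach in polylogarithmically many iterations, for every diffusion strength.

\begin{theorem}
\label{th:zero}
Let $\sigma>0$ be arbitrary, and let $\mu_0$ be uniform on a convex body containing the origin. Run \eqref{eq:cbo} with independent sampling, $\alpha_k\equiv\infty$ and any $N,K\le e^{L^2}$. Suppose that some function of the positions and consensus points solves both $F=|x|^2+Y$ and $F=|x-3\eps e_1|^2+Y$, where $Y\sim\cN(0,1)$. Then
\[
M\ge\eps^{-4}L^{-20}(K+1)^{-4}.
\]
\end{theorem}

\begin{proof}
Put $\tau=M^{-1/2}$. We may assume $\sqrt\tau\ge\eps L^5$, since otherwise the claim holds. Run the algorithm on both problems with the same randomness. Both runs succeed with probability at least $1/2$, and in that case they differ.

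Let $X^i=X^i_k$ be the positions in the first run, and let $s_i=|X^i|^2+\zeta_i$, with $\zeta_i\sim\cN(0,\tau^2)$, be the estimates. The runs can separate at iteration $k$ only if $s_i$ and $s_i-6\eps X^i\cdot e_1$ are minimized by different agents. We condition on the history up to $v_{k-1}$, which makes the pairs $(X^i,\zeta_i)$ independent. Put $D_i=|X^i_{k-1}-v_{k-1}|$, or $D_i=1$ if $k=0$, and $T_l=\min_{j\ne l}s_j$. Call agent $i$ regular if $|\zeta_i|\le\tau L^2$ and, for $k\ge1$, $|Z^i_{k-1}|\le L^2$. W.h.p.\ all agents are regular at all iterations.

Suppose that two regular agents $i\ne j$ are selected in the first and second run, respectively. Then $0\le s_j-s_i\le6\eps|X^i-X^j|$, so $|s_l-T_l|\le6\eps|X^i-X^j|$ for both $l=i$ and $l=j$. Choose the one with the larger $D_l$. Regularity gives $|X^i-X^j|\le CL^2D_l$. It also gives $\big||X^i|^2-|X^j|^2\big|\le2\tau L^2+6\eps(|X^i|+|X^j|)$, whence $\big||X^i|-|X^j|\big|\le2L\sqrt\tau$. Thus there is a regular agent $l$ with
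\begin{equation}
\label{eq:tie}
|s_l-T_l|\le C\eps\min\{L^2D_l,\;|X^l|+L\sqrt\tau\}.
\end{equation}
We claim that, for each $l$,
\begin{equation}
\label{eq:tieprob}
\PP\big(l\text{ is regular and satisfies \eqref{eq:tie}}\big)\le C\eps L^3\tau^{-1/2}\,\PP(s_l<T_l).
\end{equation}
If $D_l=0$ the event is null. Otherwise we split it in two parts.

On $\{|X^l|\le L\sqrt\tau\}$ we condition on $X^l$ and $T_l$, and put $y=T_l-|X^l|^2$. The event requires $|\zeta_l-y|\le C\eps L\sqrt\tau\le\tau/L^2$, and hence $|y|\le2\tau L^2$. The density of $\zeta_l$ varies by a bounded factor on $[y-\tau/L^2,y+\tau/L^2]$. Comparing with the left half of this interval, where $s_l<T_l$, gives the bound in \eqref{eq:tieprob}.

On $\{|X^l|>L\sqrt\tau\}$ we condition on $\zeta_l$ and $T_l$. The event requires $T_l-\zeta_l=\varrho^2$ for some $\varrho\ge L\sqrt\tau/2$ comparable to $|X^l|$, and
\[
\big||X^l|-\varrho\big|\le\ell_0:=C\eps\min\{L^2D_l,\varrho\}/\varrho .
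\]
Let $\ell_1=\min\{D_l/L^2,\varrho/2\}$. Then $\ell_0/\ell_1\le C\eps L^3\tau^{-1/2}\le1/2$. Consider a ray from the origin that meets the event. On this ray, the density of $X^l$ at radii in $[\varrho-\ell_0,\varrho+\ell_0]$ is at most $C$ times its density at any radius in $[\varrho-\ell_1,\varrho-\ell_1/2]$. For $k=0$ this follows from the convexity of the support. For $k\ge1$ it holds because $Z^l_{k-1}$ changes by $O(L^{-2})$ from a value of norm at most $L^2$. On the inner segment we have $s_l<T_l$. Integration in polar coordinates completes the proof of \eqref{eq:tieprob}.

The events $\{s_l<T_l\}$ are disjoint. Summing \eqref{eq:tieprob} over $l$ and $k$, we find that the runs differ with probability at most $C(K+1)\eps L^3M^{1/4}+\eps$. This must be at least $1/2$, which gives the claim.
\end{proof}

\section{Summary and conclusion}
\label{sec:concl}

We have shown that CBO with variable samples solves \eqref{eq:problem} at the minimax cost, up to logarithms, in the three settings of Table \ref{tab:main}. The proofs work directly with finitely many agents, through a law of large numbers that is uniform over consensus paths.

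For a smooth non-degenerate minimizer, the results say how to divide the budget. If scenarios can be shared, a polylogarithmic swarm suffices and the cost is $\eps^{-2}$. If they cannot, one should take $N\approx\alpha\approx\eps^{-1}$ and $M\approx N^2$ at critical diffusion, for a cost of $\eps^{-3}$. In this second case the limit $\alpha\to\infty$, which guides the theory for exact objectives, raises the cost to $\eps^{-4}$ for the same number of iterations.

The results are asymptotic and concern a fixed dimension. The powers of $L$ and the threshold for $\eps$ depend on $d$, and we have not tried to make them small. The choice of parameters uses the exponents $p,q,s$ and a bound for $\Lambda$. For shared sampling with $p>q$, we have proved optimality of the number of scenarios, but not of the number of evaluations. We do not know whether Theorem \ref{th:smooth} holds with a single value of $\alpha$, for an interval of diffusion strengths, or for anisotropic diffusion.

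\end{document}
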